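# Exact Conditions for Lower-Bounded Proper Losses in Weakly Supervised Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies class-probability estimation from weak labels generated by a known transition matrix. Yoshida, Takenouchi and Sugiyama (2021) gave a sufficient condition for a proper weak-label loss to be bounded from below, and noted that it is not necessary. We replace it with a necessary and sufficient condition, find the best lower bound for every continuous Bayes risk, and attain that bound with an explicit convex loss. The lower-bounded proper losses turn out to be exactly the forward corrections. For the cross entropy, we obtain the optimal trade-off between the lower bound and the change in the Bayes risk. Its slope can improve on every instance of the earlier construction by a factor linear in the number of classes. We also identify the transition matrices for which the earlier condition is necessary. Finally, we determine how many model outputs a convex lower-bounded loss needs in the worst case. This number can be exponential in the number of classes.

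## 1 Introduction

Exact class labels are often too expensive to collect, and a classifier must then be trained on cheaper annotations. These may be noisy labels (Natarajan et al., 2013), sets of candidate classes (Cour et al., 2011), or classes that have been ruled out (Ishida et al., 2019; Feng et al., 2020). All of them can be described by a transition matrix from true labels to weak labels (Cid-Sueiro, 2012; van Rooyen and Williamson, 2018).

To estimate class probabilities from such data, one needs a proper loss. There are two standard constructions (Patrini et al., 2017). Forward correction passes the prediction through the transition matrix, and backward correction applies a left inverse of that matrix to a supervised loss. Backward correction preserves the supervised risk, but it can diverge to negative infinity, which flexible models exploit. The usual remedy modifies the empirical risk when it becomes negative (Kiryo et al., 2017). It remains in use, although it introduces a bias (Wang et al., 2026).

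Yoshida et al. (2021) asked when properness and lower-boundedness can hold together. They represented a loss by a convex function and a left inverse, and showed that one inequality between the two guarantees a lower bound. They also pointed out that this misses some lower-bounded losses. Bacaicoa-Barber and Cid-Sueiro (2025) later introduced a family containing both corrections and gave sufficient conditions for its members to be proper, convex or lower-bounded. We know of no earlier result that decides which risks admit a lower-bounded weak-label loss, or that gives the best bound.

**Our contributions.** We settle both questions for every left-invertible transition matrix.

- Every lower-bounded (strictly) proper weak-label loss is the forward correction of a (strictly) proper loss (Theorem 5).
- Our main result, Theorem 7, gives a necessary and sufficient condition for a Bayes risk to admit a given lower bound. It also supplies a convex loss that attains the bound.
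- The same loss repairs a risk that violates the condition. For the cross entropy, the resulting bound is optimal up to an additive constant (Theorem 10).
- A linear-independence test on the rows of the transition matrix decides whether the condition of Yoshida et al. is necessary (Theorem 12).
- In the worst case, the number of outputs needed by a convex loss is determined exactly for the optimal bound. For a merely finite bound with unconstrained outputs, it is determined within a factor of three (Theorem 13).

## 2 Formulation

Section 2.1 fixes the notation. Sections 2.2 and 2.3 describe the weak-label model and the losses, largely following Yoshida et al. (2021).

### 2.1 Notations

For a finite set $\mathcal X$, let $\mathcal P(\mathcal X)$ be its probability simplex. A point of the simplex is *interior* if all its coordinates are positive. We write $\mathbf 1$ for an all-ones vector, $\mathbf 1_S$ for the indicator vector of a set $S$, and $e_x$ for a unit vector. Inequalities involving vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $0\cdot\infty=0$. The convex conjugate of $F$ is $F^*$. We use standard facts of convex analysis from Rockafellar (1970).

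### 2.2 Weak Labels

Let $\mathcal Z$ be a set of $c\ge2$ true labels, with uniform distribution $\bar p$. Let $\mathcal Y$ be a finite set of weak labels. The transition matrix $T$ has entries $T_{yz}=p(y\mid z)$ and rows $t_y\in\mathbb R^{\mathcal Z}$, none of which is zero. Thus $T^{\mathsf T}w=\sum_y w_yt_y$ and $T^{\mathsf T}\mathbf 1=\mathbf 1$.

We assume that $T$ has a left inverse. Any left inverse $R$ is called a *reconstruction matrix*.

**Example 1 (Candidate sets of size $s$; Feng et al., 2020).** Fix $2\le s\le c-1$. The weak label is a uniformly random $s$-element subset of $\mathcal Z$ containing the true class. Then $t_y=\mathbf 1_y/\binom{c-1}{s-1}$. One reconstruction matrix has columns $((c-1)\mathbf 1_y-(s-1)\mathbf 1)/(c-s)$. The case $s=c-1$ is complementary-label learning.

### 2.3 Proper Losses and Their Dual Form

**Definition 2.** A *weak-label loss* is a map $l_{\mathrm W}:\mathcal P(\mathcal Z)\to(-\infty,\infty]^{\mathcal Y}$ such that $l_{\mathrm W}(q)_y$ is finite whenever $(Tq)_y>0$. It is *$T$-proper* if
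$$\langle Tp,l_{\mathrm W}(q)\rangle\ge\langle Tp,l_{\mathrm W}(p)\rangle\qquad\text{for all }p,q\in\mathcal P(\mathcal Z),$$
and *strictly* $T$-proper if equality forces $p=q$. The right-hand side, as a function of $p$, is its *Bayes risk*. An ordinary proper loss is the case where $T$ is an identity matrix.

In training, a loss is evaluated on the outputs of a model. The next definition allows any link between outputs and probabilities.

**Definition 3.** A *convex loss with $d$ outputs* is a map $f:\mathcal U\to\mathbb R^{\mathcal Y}$ with convex coordinates, where $\mathcal U\subseteq\mathbb R^d$ is nonempty and convex. Its Bayes risk is $p\mapsto\inf_{u\in\mathcal U}\langle Tp,f(u)\rangle$.

Throughout, $L$ denotes a continuous concave function on $\mathcal P(\mathcal Z)$. Continuity corresponds to the closedness assumed by Yoshida et al. (2021). A vector $a\in\mathbb R^{\mathcal Z}$ *supports $L$ at $q$* if $\langle p,a\rangle\ge L(p)$ on $\mathcal P(\mathcal Z)$, with equality at $q$. Every interior point has such a vector. Let $\mathcal A(L)$ be the set of vectors that support $L$ at some interior point. If $l$ is a proper loss with Bayes risk $L$, then $l(q)\in\mathcal A(L)$ for interior $q$.

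A *potential* of $L$ is a closed convex function $F:\mathbb R^{\mathcal Z}\to(-\infty,\infty]$ such that
$$F(v+t\mathbf 1)=F(v)+t\quad(t\in\mathbb R),\qquad -F^*=L\ \text{ on }\mathcal P(\mathcal Z).$$
By the Fenchel–Moreau theorem, one potential is the finite function
$$F_L(v)=\max_{p\in\mathcal P(\mathcal Z)}[\langle p,v\rangle+L(p)].$$
The supervised loss at logits $v$ is $F(v)-v_z$. Yoshida et al. work with the restriction of $F$ to $\mathbf 1^\perp$, and their result reads as follows.

**Theorem 4 (Yoshida et al., 2021, Theorem 13).** *Let $F$ be a potential of $L$ and $R$ a reconstruction matrix. Suppose that, for some $b\in\mathbb R$,*
$$F(v)-\max_y(R^{\mathsf T}v)_y\ge b\qquad\text{for all }v\in\mathbf 1^\perp.\tag{1}$$
*Then $\lambda_{F,R}(v,y)=F(v)-(R^{\mathsf T}v)_y$, composed with a subgradient function of $F^*$ with values in $\mathbf 1^\perp$, is $T$-proper and bounded from below by $b$.*

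We say that $R$ *certifies $b$ for $L$* if (1) holds for some potential of $L$. In (1), we may replace $R$ by its normalization
$$\tilde R=R+\tfrac1c\mathbf 1(\mathbf 1-R^{\mathsf T}\mathbf 1)^{\mathsf T}.$$
Indeed, $\tilde RT=I$, $\tilde R^{\mathsf T}\mathbf 1=\mathbf 1$, and $\tilde R^{\mathsf T}v=R^{\mathsf T}v$ on $\mathbf 1^\perp$.

## 3 Characterization of Lower-Bounded $T$-Proper Losses

We first describe the losses themselves. The *forward correction* of a proper loss $l_{\mathcal Y}$ on $\mathcal P(\mathcal Y)$ is $q\mapsto l_{\mathcal Y}(Tq)$. Such losses are known to be $T$-proper and lower-bounded (Patrini et al., 2017; Yoshida et al., 2021). The next theorem shows that there are no others.

**Theorem 5.** *Let $l_{\mathrm W}$ be a weak-label loss and $b\in\mathbb R$.*

1. *It is $T$-proper and at least $b$ if and only if it is the forward correction of a proper loss that is at least $b$.*
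2. *It is strictly $T$-proper and lower-bounded if and only if it is the forward correction of a strictly proper loss.*

The proof is in Appendix A.1. Part 1 uses the classical construction of a proper loss from the Bayes acts of a decision problem (Dawid, 2007). In particular, the losses of Theorem 4 are forward corrections, as are all the lower-bounded proper members of the family of Bacaicoa-Barber and Cid-Sueiro (2025).

## 4 Optimal Lower Bounds for $T$-Proper Losses

Theorem 5 does not say whether a prescribed supervised risk can be obtained from a lower-bounded loss. Section 4.1 answers this question, and Section 4.2 treats the risks for which the answer is negative.

### 4.1 Necessary and Sufficient Condition for Lower-Boundedness

Consider the signed class distributions that produce a valid weak-label distribution, together with their support function:
$$\mathcal Q_T=\{p\in\mathbb R^{\mathcal Z}:Tp\in\mathcal P(\mathcal Y)\},\qquad \sigma_T(v)=\max_{p\in\mathcal Q_T}\langle p,v\rangle .$$
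The set $\mathcal Q_T$ is a polytope in the hyperplane $\langle\mathbf 1,p\rangle=1$, and it contains $\mathcal P(\mathcal Z)$. The following consequence of Farkas' lemma is proved in Appendix A.2.

**Lemma 6.** *For every $v\in\mathbb R^{\mathcal Z}$,*
$$\sigma_T(v)=\min_{w:\,T^{\mathsf T}w=v}\ \max_y w_y=\min_{R:\,RT=I}\ \max_y(R^{\mathsf T}v)_y .$$

Define
$$b_T(L)=\inf_{a\in\mathcal A(L)}\ \min_{p\in\mathcal Q_T}\langle p,a\rangle\in[-\infty,\infty).$$
For a potential $F$ and $b\in\mathbb R$, define also
$$\Lambda_{F,b}(w)_y=\max\Big\{F(T^{\mathsf T}w),\ b+\max_{y'}w_{y'}\Big\}-w_y\tag{2}$$
on the set of $w\in\mathbb R^{\mathcal Y}$ with $F(T^{\mathsf T}w)<\infty$. This is a convex loss, and it is always at least $b$. Our main theorem is the following.

**Theorem 7.** *For a continuous concave $L$ and $b\in\mathbb R$, the following are equivalent.*

1. *Some $T$-proper loss with Bayes risk $L$ is at least $b$.*
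2. *$L$ extends to a concave function $\mathcal Q_T\to[b,\infty)$.*
3. *$b\le b_T(L)$.*
4. *For every potential $F$ of $L$, the convex loss $\Lambda_{F,b}$ has Bayes risk $L$.*
5. *Some potential $F$ of $L$ satisfies $F(v)-\sigma_T(v)\ge b$ for all $v$.*

*Suppose that these hold and that $l$ is a proper loss with Bayes risk $L$. Then the loss in Condition 1 can be chosen unbiased: $T^{\mathsf T}l_{\mathrm W}(q)=l(q)$ for every interior $q$, and for every $q$ if $l$ is continuous as an extended-real map.*

Appendix A.3 contains the proof. Thus $b_T(L)$ is the best possible lower bound, and it is attained whenever it is finite.

Let us compare this with Theorem 4. By Lemma 6, Condition 5 is inequality (1) with the reconstruction matrix chosen separately for each $v$. This freedom captures everything that can be gained from the cokernel term in the representation of Yoshida et al. (2021, Theorem 7), which their sufficient condition omits. On the dual side, their Proposition 14 requires $F^*$ to be finite at the columns of $\tilde R$, and hence on their convex hull. That hull contains $\mathcal Q_T$, because $p=\tilde RTp$. Condition 2 involves only $\mathcal Q_T$.

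A matrix that varies with $v$ need not preserve convexity in $v$. The loss (2) restores convexity by using one output per weak label. It also satisfies
$$F(T^{\mathsf T}w)-\langle p,T^{\mathsf T}w\rangle\le\langle Tp,\Lambda_{F,b}(w)\rangle .\tag{3}$$
When $b\le b_T(L)$, both sides have infimum $L(p)$. The supervised regret of the logits $T^{\mathsf T}w$ is then at most the weak-label regret of $w$.

**Example 8.** For candidate sets of size $s$,
$$\min_{p\in\mathcal Q_T}\langle p,a\rangle=\min\Big\{\min_z a_z,\ \frac{\sum_z a_z-s\max_z a_z}{c-s}\Big\}.\tag{4}$$
Take the squared loss $l(q)_z=\|q-e_z\|^2$ and $2\le s\le c-2$. Then $b_T(L)=0$, so this loss has a nonnegative unbiased weak-label version. In contrast, no reconstruction matrix certifies a bound above $-1+1/s$. The calculations are in Appendix B.

### 4.2 Floor Correction

The loss $\Lambda_{F_L,b}$ is defined even when $b>b_T(L)$. It starts from the unbiased losses $F_L(T^{\mathsf T}w)-w_y$ and raises all of them by the same amount, until the smallest is at least $b$. We call this *floor correction* and denote its Bayes risk by $L_b$.

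Correcting negative values goes back to Kiryo et al. (2017). Adding a term that does not depend on the observed label is the idea behind the generalized logit squeezing of Yoshida et al. (2021). Floor correction makes the smallest possible increase in the Bayes risk.

**Corollary 9.** *$L_b$ is the pointwise smallest continuous concave function $L'\ge L$ with $b_T(L')\ge b$.*

This is proved in Appendix A.3. By (3), the supervised regret exceeds the weak-label regret by at most $L_b(p)-L(p)$.

For the cross entropy, $L$ is the Shannon entropy $H$, and $F_H(v)=\log\sum_z e^{v_z}$. Write $\operatorname{neg}(p)=\sum_z\max\{-p_z,0\}$, and put
$$\nu_T=\max_{p\in\mathcal Q_T}\operatorname{neg}(p),\qquad \nu_R=\max_y\operatorname{neg}(\tilde Re_y)\ge\nu_T .$$

**Theorem 10.** *Let $0<\varepsilon\le1$.*

1. *For $b=-\nu_T\log(2c/\varepsilon)$, we have $H\le H_b\le H+\varepsilon$. Moreover, $H_b(p)=H(p)$ whenever $\min_zp_z\ge\varepsilon/(2c)$.*
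2. *If a $T$-proper loss is at least $b$ and its Bayes risk is uniformly within $\varepsilon$ of $H$, then*
$$b\le-\nu_T\log(1/\varepsilon)+(1+\nu_T)(2+\log c).$$
3. *If $R$ certifies $b$ for some $L$ uniformly within $\varepsilon$ of $H$, then the same inequality holds with $\nu_R$ in place of $\nu_T$.*

See Appendix A.4. The optimal lower bound is therefore $-\nu_T\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

The cross entropy itself has a lower-bounded version exactly when $\nu_T=0$. By Lemma 6, this means that each $e_z$ is a nonnegative combination of rows of $T$. Equivalently, every class has a weak label that no other class can produce.

**Example 11.** For candidate sets of size $s$, Appendix B shows that
$$\nu_T=\frac{s-1}{c-s},\qquad \nu_R\ge s-1\quad\text{for every }R .$$
Floor correction thus improves the slope by a factor of at least $c-s$ over every instance of Theorem 4, including generalized logit squeezing. For $s=c/2$, the slope falls from at least $c/2-1$ to less than $1$.

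## 5 Output Dimension of Lower-Bounded Convex Losses

The loss $\lambda_{F,R}$ needs only $c-1$ outputs, whereas (2) may need many more. Section 5.1 determines when a fixed reconstruction matrix is enough. Section 5.2 shows that the extra outputs are unavoidable in general.

### 5.1 When a Reconstruction Matrix Suffices

Let $\mathcal K$ be the cone generated by the rows of $T$, and let $g_1,\dots,g_N$ generate its distinct extreme rays. Let $\mathcal Y_j$ be the nonempty set of labels whose rows lie on the $j$th ray. Let $J_0$ consist of those $j$ for which $g_j$ has a zero coordinate, and set
$$N_0=|J_0|,\qquad N_z=|\{j:g_{jz}=0\}|\quad(z\in\mathcal Z).$$

**Theorem 12.** *Consider all $L$ with $b_T(L)>-\infty$.*

1. *Each such $L$ has a lower-bounded backward correction, meaning that $\{R^{\mathsf T}a:a\in\mathcal A(L)\}$ is bounded from below for some $R$, if and only if $(g_j)_{j\in J_0}$ is linearly independent.*
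2. *Each such $L$ satisfies the hypothesis of Theorem 4, for some $F$, $R$ and $b$, if and only if $(g_j)_{j\in J_0}$ is linearly independent and either $\mathbf 1\notin\operatorname{span}\{g_j:j\in J_0\}$ or $\bigcup_{j\in J_0}\mathcal Y_j=\mathcal Y$.*

*In each part, when the criterion holds, one $R$ works for all $L$.*

The proof is in Appendix A.5. The condition of Theorem 4 is thus necessary when $T$ is square or has no zero entries.

It is not necessary for the partial labels in Example 2 of Yoshida et al. (2021). There the extreme rays are $e_1,e_2,e_3$, and other rows are present. In our Example 1 with $2\le s\le c-2$, we have $N_0=\binom cs>c$, so even unnormalized backward correction is insufficient.

### 5.2 Matching Bounds on the Number of Outputs

**Theorem 13.** *If $b_T(L)>-\infty$, then $L$ is the Bayes risk of a convex loss on $\mathbb R^{N-1}$ that is at least $b_T(L)$. It is also the Bayes risk of a lower-bounded convex loss on $\mathbb R^{N_0+c-1}$.*

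*Conversely, for every $T$ there is a continuous, strictly concave $L$ with $b_T(L)\ge0$ such that every convex loss $f$ on $\mathcal U\subseteq\mathbb R^d$ with Bayes risk $L$ satisfies the following.*

1. *If $f\ge0$, then $d\ge N-1$.*
2. *If $f$ is lower-bounded, then $d\ge\max_zN_z$.*
3. *If $f$ is lower-bounded and $\mathcal U=\mathbb R^d$, then $d\ge\max\{N_0/2,\ c-1\}$.*

See Appendix A.6. In the worst case over $L$, the optimal lower bound needs exactly $N-1$ outputs. A finite lower bound with unconstrained outputs needs between $(N_0+c-1)/3$ and $N_0+c-1$.

Lower bounds on the dimension of convex surrogates were developed by Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). Equality of Bayes risks is central to the embedding framework of Finocchiaro et al. (2022). The term $c-1$ in Part 3 follows the subgradient argument of the first two works. The other bounds have a different cause, since $\lambda_{F_L,R}$ realizes every $L$ with $c-1$ outputs if no lower bound is required.

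**Example 14.** For candidate sets of size $s=c/2$, we have $N=\binom c{c/2}$ and $N_z=N/2$. Hence some strictly concave Bayes risk admits a nonnegative $T$-proper loss, and yet every convex loss realizing it with fewer than $\frac12\binom c{c/2}$ outputs is unbounded from below.

A similar obstruction occurs for the top-$k$ error with candidate sets of size $s=c-k$. Its Bayes risk $L(p)=\min_y\langle p,\mathbf 1_y\rangle$ has $b_T(L)=0$. However, a convex loss with this Bayes risk and fewer than $\binom ck-1$ outputs has no lower bound above $-1/(2k)$ (Appendix B).

## 6 Conclusion

We have shown that a Bayes risk admits a lower-bounded $T$-proper loss exactly when it extends to a finite concave function on the polytope $\mathcal Q_T$. This gave the optimal lower bound, a convex loss attaining it, and the smallest repair of a risk that fails the condition. We also determined when a fixed reconstruction matrix suffices, and how many outputs convexity can require. The results concern expected losses and their lower bounds. We report no experiments and make no claim about the variance of the resulting risk estimators.

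## Appendix A Proofs of the Main Results

### A.1 Theorem 5

A forward correction inherits properness and any lower bound. It inherits strict properness because $T$ is injective. Moreover, every proper loss is lower-bounded, since $l_{\mathcal Y}(\pi)_y\ge l_{\mathcal Y}(e_y)_y\in\mathbb R$. This proves both "if" statements.

Let $l_{\mathrm W}\ge b$ be $T$-proper, and let $\mathcal B$ be the closure of its range in the compact space $[b,\infty]^{\mathcal Y}$. For fixed $\pi\in\mathcal P(\mathcal Y)$, the map $w\mapsto\langle\pi,w\rangle$ is continuous on that space. Choose a minimizer $l_0(\pi)\in\mathcal B$. When $\pi=Tq$, the point $q$ is unique, and properness lets us choose $l_0(\pi)=l_{\mathrm W}(q)$.

We have $\langle\pi,l_0(\pi)\rangle\le\langle\pi,l_{\mathrm W}(\bar p)\rangle<\infty$, so $l_0(\pi)_y$ is finite when $\pi_y>0$. By construction, $l_0$ is proper and at least $b$. This proves Part 1.

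For Part 2, let $\mathcal D=T\mathcal P(\mathcal Z)$ and define
$$\psi(\pi)=\frac{\operatorname{dist}(\pi,\mathcal D)^2}{2-\|\pi\|^2}\qquad(\|\pi\|^2<2).$$
This function is continuously differentiable, and both $\psi$ and $\nabla\psi$ vanish on $\mathcal D$.

The function $(x,t)\mapsto x^2/t$ is convex for $x\ge0$ and $t>0$. It increases in $x$, and it strictly decreases in $t$ when $x>0$. The distance is convex and the denominator is strictly concave. Hence $\psi$ is convex, with strict inequality between any two distinct points that are not both in $\mathcal D$.

Put $l_1(\pi)=(\langle\pi,\nabla\psi(\pi)\rangle-\psi(\pi))\mathbf 1-\nabla\psi(\pi)$. Its regret is
$$\langle\pi,l_1(\pi')-l_1(\pi)\rangle=\psi(\pi)-\psi(\pi')-\langle\nabla\psi(\pi'),\pi-\pi'\rangle\ge0 .$$
Equality would make $\psi$ affine between $\pi$ and $\pi'$. So the regret is positive for distinct points that are not both in $\mathcal D$. For distinct points of $\mathcal D$, the regret of $l_0$ is positive by strict $T$-properness. Thus $l_0+l_1$ is strictly proper. Its forward correction is $l_{\mathrm W}$, since $l_1$ vanishes on $\mathcal D$. ∎

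### A.2 Lemma 6

If $T^{\mathsf T}w=v$ and $p\in\mathcal Q_T$, then $\langle p,v\rangle=\langle Tp,w\rangle\le\max_yw_y$.

Conversely, every nonzero $p$ with $Tp\ge0$ is a positive multiple of a point of $\mathcal Q_T$. Hence $\langle p,\sigma_T(v)\mathbf 1-v\rangle\ge0$ whenever $Tp\ge0$. Farkas' lemma gives $x\ge0$ with $T^{\mathsf T}x=\sigma_T(v)\mathbf 1-v$. The vector $w=\sigma_T(v)\mathbf 1-x$ proves the first equality.

The second equality is trivial for $v=0$. Otherwise, every $R^{\mathsf T}v$ solves $T^{\mathsf T}w=v$. Every solution arises in this way: given one reconstruction matrix $R_0$, take
$$R^{\mathsf T}=R_0^{\mathsf T}+(w-R_0^{\mathsf T}v)v^{\mathsf T}/\|v\|^2 .\qquad∎$$

### A.3 Theorem 7 and Corollary 9

We begin with a lemma on supporting vectors.

**Lemma 15.**

1. *Let $\hat L$ be a concave extension of $L$, with values in $[-\infty,\infty)$, to a convex subset of the hyperplane $\langle\mathbf 1,p\rangle=1$. Then $\hat L(p)\le\langle p,a\rangle$ on that subset for all $a\in\mathcal A(L)$.*
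2. *Every potential $F$ satisfies $F(-a)=0$ for all $a\in\mathcal A(L)$.*
3. *Let $G$ be finite and convex, with $G(v+t\mathbf 1)=G(v)+t$ and $G(-a)\le0$ for all $a\in\mathcal A(L)$. If $F$ is a potential of $L$, so is $\max\{F,G\}$.*
4. *$R$ certifies $b$ for $L$ if and only if $\tilde R^{\mathsf T}a\ge b$ for all $a\in\mathcal A(L)$.*

*Proof.* Let $a$ support $L$ at an interior point $q$. For small $t>0$, the point $q_t=(1-t)q+tp$ lies in the simplex, so
$$\langle q_t,a\rangle\ge L(q_t)\ge(1-t)L(q)+t\hat L(p).$$
Subtracting $(1-t)\langle q,a\rangle=(1-t)L(q)$ gives Part 1.

The conjugate $F^*$ is infinite off the hyperplane, and Part 1 applies to $-F^*$ on it. Thus $F(-a)=\sup_p[-\langle p,a\rangle-F^*(p)]=0$, with the supremum attained at $q$. This is Part 2.

For Part 3, the function $L'=-(\max\{F,G\})^*$ is finite, concave and at least $L$ on the simplex. Evaluating $\max\{F,G\}$ at $-a$ gives $L'(q)\le L(q)$ for interior $q$. For arbitrary $p$ and $0<t\le1$, concavity then gives
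$$(1-t)L'(p)+tL'(\bar p)\le L((1-t)p+t\bar p).$$
Letting $t\to0$ yields $L'=L$.

Finally, (1) says that $F\ge G$ for $G(v)=b+\max_y(\tilde R^{\mathsf T}v)_y$. Part 4 therefore follows from Parts 2 and 3. ∎

*Proof of Theorem 7.* Put $F_b=\max\{F,\sigma_T+b\}$. Minimizing first over $w$ with $T^{\mathsf T}w=v$ and using Lemma 6, we get
$$\inf_w\langle Tp,\Lambda_{F,b}(w)\rangle=\inf_v[F_b(v)-\langle p,v\rangle]=-F_b^*(p).\tag{5}$$

**1 ⇒ 2.** The function $p\mapsto\inf_q\langle Tp,l_{\mathrm W}(q)\rangle$ on $\mathcal Q_T$ is concave and at least $b$. It is finite because $l_{\mathrm W}(\bar p)$ is finite. By properness, it extends $L$.

**2 ⇒ 3.** This is Lemma 15(1).

**3 ⇒ 4.** Condition 3 says that $\sigma_T(-a)+b\le0$ on $\mathcal A(L)$. By Lemma 15(3), $F_b$ is a potential of $L$. Now use (5).

**4 ⇒ 5.** Take $F=F_L$. By (5), $F_b$ is a potential of $L$, and $F_b\ge\sigma_T+b$.

**5 ⇒ 2.** For $p\in\mathcal Q_T$, we have $\infty>-F^*(p)\ge\inf_v[F(v)-\sigma_T(v)]\ge b$.

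**3 ⇒ 1.** For each interior $q$, choose a supporting vector $a(q)$, taking $a(q)=l(q)$ if $l$ is given. Lemma 6, applied to $-a(q)$, gives $l_{\mathrm W}(q)\ge b$ with $T^{\mathsf T}l_{\mathrm W}(q)=a(q)$.

For a boundary point $q$, put $q_n=(1-1/n)q+\bar p/n$. Let $l_{\mathrm W}(q)$ be a limit point of $l_{\mathrm W}(q_n)$ in $[b,\infty]^{\mathcal Y}$. The inequalities $\langle Tp,l_{\mathrm W}(q_n)\rangle\ge L(p)$ pass to the limit. Also,
$$(1-1/n)\langle Tq,l_{\mathrm W}(q_n)-b\mathbf 1\rangle\le\langle Tq_n,l_{\mathrm W}(q_n)-b\mathbf 1\rangle=L(q_n)-b .$$
Hence $\langle Tq,l_{\mathrm W}(q)\rangle=L(q)$. This proves both the finiteness required in Definition 2 and $T$-properness. If $l$ is continuous, the identity $T^{\mathsf T}l_{\mathrm W}(q_n)=l(q_n)$ passes to the limit as well. ∎

*Proof of Corollary 9.* By (5), $L_b$ is finite, concave and upper semicontinuous on the simplex. It is therefore continuous (Rockafellar, 1970, Theorem 10.2). It is at least $L$, and its potential $\max\{F_L,\sigma_T+b\}$ satisfies Condition 5.

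If $L'\ge L$ and $b_T(L')\ge b$, then $F_{L'}\ge F_L$. Condition 4 gives $L'=L'_b\ge L_b$. ∎

### A.4 Theorem 10

Let $q\in\mathcal P(\mathcal Z)$ satisfy $q\ge\varepsilon/(2c)$, and put $v=\log q$. Then $F_H(v)=0$ and $\sigma_T(v)\le\nu_T\log(2c/\varepsilon)=-b$. By (5),
$$H_b(p)\le-\langle p,\log q\rangle .$$
Taking $q=p$ proves the equality in Part 1. Taking $q=(1-\varepsilon/2)p+(\varepsilon/2)\bar p$ gives $H_b(p)\le H(p)-\log(1-\varepsilon/2)\le H(p)+\varepsilon$.

For the other parts, let $p^*$ have coordinate sum one, and put $\nu=\operatorname{neg}(p^*)$. Let $\hat L$ be concave on a convex set containing $p^*$ and the simplex, with $|\hat L-H|\le\varepsilon$ on the simplex. We claim that
$$\hat L(p^*)\le-\nu\log(1/\varepsilon)+(1+\nu)(2+\log c).\tag{6}$$
This is immediate for $\nu=0$. Otherwise, write $p^*=(1+\nu)p-\nu n$, where $p$ and $n$ are distributions with disjoint supports. For $r=(1-\varepsilon)p+\varepsilon n$, we have $H(r)\ge(1-\varepsilon)H(p)+\varepsilon\log(1/\varepsilon)$. Therefore
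$$\hat L(r)-\hat L(p)\ge\varepsilon\big(\log(1/\varepsilon)-\log c-2\big).$$
The point $p$ lies between $p^*$ and $r$, so concavity gives
$$\hat L(p^*)\le\hat L(p)-\frac\nu\varepsilon\big(\hat L(r)-\hat L(p)\big).$$
Since $\hat L(p)\le1+\log c$, inequality (6) follows.

For Part 2, apply (6) at a maximizer of $\operatorname{neg}$ on $\mathcal Q_T$. Use the extension from the step 1 ⇒ 2 above, which needs no continuity. For Part 3, inequality (1) gives $-F^*(\tilde Re_y)\ge b$ for every $y$. Apply (6) to $-F^*$ at a column attaining $\nu_R$. ∎

### A.5 Theorem 12

The cone $\mathcal K$ is polyhedral, pointed and full-dimensional. It is therefore generated by the $g_j$, and each of its extreme rays is exposed. Choose $\xi_j$ with $\langle\xi_j,g_j\rangle=0$ and $\langle\xi_j,t_y\rangle\ge1$ for all $y\notin\mathcal Y_j$. Then
$$\sum_{y\notin\mathcal Y_j}w_y\le\langle\xi_j,T^{\mathsf T}w\rangle\qquad\text{for all }w\ge0.\tag{7}$$

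The first lemma shows that supporting vectors can diverge only within the cone of the rays in $J_0$.

**Lemma 16.** *If $b_T(L)>-\infty$, there is a bounded set $\mathcal B$ with $\mathcal A(L)\subseteq\mathcal B+\operatorname{cone}\{g_j:j\in J_0\}$.*

*Proof.* Put $b=b_T(L)$, and let $a$ support $L$ at an interior point $q$. By Lemma 6, $a=b\mathbf 1+\sum_j\gamma_jg_j$ with $\gamma_j\ge0$. Thus $\sum_j\gamma_j\langle q,g_j\rangle=L(q)-b$. For $j\notin J_0$, this gives $\gamma_j\le(\max L-b)/\min_zg_{jz}$. ∎

Next we construct a Bayes risk whose supporting vectors diverge along each of those rays separately. Scale the generators so that $\sum_z\sqrt{g_{jz}}=1$. For $\kappa>0$, put
$$\phi(p)=\min_j\langle p,g_j\rangle,\qquad D=\max_{p\in\mathcal Q_T}\|p\|^2,\qquad L^\kappa(p)=\phi(p)+\kappa\big(\sqrt{\phi(p)}+D-\|p\|^2\big).$$
This function is continuous, strictly concave and nonnegative on $\mathcal Q_T$. By Theorem 7, $b_T(L^\kappa)\ge0$.

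Let $\mathcal O_j$ be the set of interior points of the simplex at which $j$ is the unique minimizer in $\phi$.

**Lemma 17.** *Each $\mathcal O_j$ contains a point $x_j$. At $p\in\mathcal O_j$, the unique supporting vector of $L^\kappa$ is*
$$a(p)=\Big(1+\frac{\kappa}{2\sqrt{\phi(p)}}\Big)g_j+\kappa\rho(p),\qquad \rho(p)=\Big(\frac{\sqrt{\phi(p)}}2+D+\|p\|^2\Big)\mathbf 1-2p,\tag{8}$$
*and $\|\rho(p)\|_\infty\le D+2$. If $g_{jz}=0$, then $p_{j,\delta}=(1-\delta)e_z+\delta x_j$ belongs to $\mathcal O_j$ for $0<\delta\le1$, and $\phi(p_{j,\delta})\to0$ as $\delta\to0$.*

*Proof.* Put $x_z=g_{jz}^{-1/2}$ on the support of $g_j$, so that $\langle x,g_j\rangle=1$. Let $i\ne j$. If the support of $g_i$ lies in that of $g_j$, the Cauchy–Schwarz inequality gives
$$1=\Big(\sum_z\sqrt{g_{iz}}\Big)^2\le\langle x,g_i\rangle\sum_z\sqrt{g_{jz}}=\langle x,g_i\rangle .$$
The inequality is strict because $g_i$ and $g_j$ are not proportional. For all other $i$, we obtain $\langle x,g_i\rangle>1$ by making the remaining coordinates of $x$ large. Normalizing $x$ gives $x_j$.

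On $\mathcal O_j$, the function $\phi$ is locally linear and positive. Hence $L^\kappa$ is differentiable there, and (8) is its tangent. The bound on $\rho$ follows from $\phi\le1$ on the simplex and $D\ge1$. Finally, for $i\ne j$,
$$\langle p_{j,\delta},g_j\rangle=\delta\langle x_j,g_j\rangle<\delta\langle x_j,g_i\rangle\le\langle p_{j,\delta},g_i\rangle .\qquad∎$$

*Proof of Theorem 12.* **Necessity.** Suppose that $R^{\mathsf T}a$ is bounded from below on $\mathcal A(L^\kappa)$. For $j\in J_0$, apply this to $a(p_{j,\delta})$, divide by the coefficient of $g_j$ in (8), and let $\delta\to0$. We obtain $R^{\mathsf T}g_j\ge0$.

Since $T^{\mathsf T}R^{\mathsf T}g_j=g_j$, inequality (7) shows that $R^{\mathsf T}g_j$ is a nonzero vector supported on $\mathcal Y_j$. These sets are disjoint, so $(g_j)_{j\in J_0}$ is independent.

In Part 2, Lemma 15(4) lets us apply this argument to $\tilde R$. If $\mathbf 1$ lies in the span of these $g_j$, then $\tilde R^{\mathsf T}\mathbf 1=\mathbf 1$ is supported on $\bigcup_{j\in J_0}\mathcal Y_j$. That union must then be $\mathcal Y$.

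**Sufficiency.** The vectors $s_j=T^{\mathsf T}\mathbf 1_{\mathcal Y_j}$, $j\in J_0$, are positive multiples of the $g_j$, so they are independent. Define $R^{\mathsf T}s_j=\mathbf 1_{\mathcal Y_j}$. If $\mathbf 1$ is outside their span, also define $R^{\mathsf T}\mathbf 1=\mathbf 1$. Complete these vectors to a basis, and send each added vector to any preimage under the surjective map $T^{\mathsf T}$.

Then $RT=I$, and $R^{\mathsf T}g_j\ge0$ for $j\in J_0$. Lemma 16 now proves Part 1.

Under either alternative in Part 2, we have $R^{\mathsf T}\mathbf 1=\mathbf 1$. For the second alternative, this follows by summing over $j$. Thus $\tilde R=R$, and Lemma 15(4) applies. ∎

### A.6 Theorem 13

**Upper bounds.** Let $T'$ be a left-invertible transition matrix with $n'$ nonzero rows, all in $\mathcal K$. Then $T'^{\mathsf T}=T^{\mathsf T}B$ for a nonnegative matrix $B$.

Let $b\le b_{T'}(L)$ be real, and let $\Lambda'$ be the loss (2) for $T'$ and $F_L$. It is finite on $\mathbb R^{n'}$ and unchanged by adding multiples of $\mathbf 1$ to its argument, so it needs $n'-1$ outputs. The loss
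$$f=b\mathbf 1+B(\Lambda'-b\mathbf 1)$$
is convex and at least $b$. It satisfies $T^{\mathsf T}f=T'^{\mathsf T}\Lambda'$, so its Bayes risk is $L$. It remains to choose $T'$.

For the first bound, express each row of $T$ in terms of the $g_j$ and sum over the rows. This gives $\mathbf 1=\sum_j\gamma_jg_j$ with all $\gamma_j>0$. Let $T'$ have rows $\gamma_jg_j$. Then $n'=N$ and $\mathcal Q_{T'}=\mathcal Q_T$.

For the second bound, note that $\mathbf 1=\sum_yt_y$ is interior to $\mathcal K$. So is $m=\mathbf 1-\delta\sum_{j\in J_0}g_j$ for small $\delta>0$. For small $\theta>0$, the $c$ vectors $(1-\theta)m/c+\theta m_ze_z$ lie in $\mathcal K$, are independent, and sum to $m$. Use them and the vectors $\delta g_j$, $j\in J_0$, as the $N_0+c$ rows of $T'$. On the compact set $\mathcal Q_{T'}$, we have $\langle p,g_j\rangle\ge0$ for $j\in J_0$. Lemma 16 gives $b_{T'}(L)>-\infty$.

**Lower bounds.** We need two more lemmas.

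**Lemma 18.** *Let $f$ be a convex loss with Bayes risk $L$. If $a$ is the unique supporting vector at an interior point $q$, then $a$ is a limit of vectors $T^{\mathsf T}f(u)$.*

*Proof.* Choose $a_n=T^{\mathsf T}f(u_n)$ with $\langle q,a_n\rangle\to L(q)$. Since $a_{nz}\ge L(e_z)$ and $q$ is interior, the sequence is bounded. Each of its limit points supports $L$ at $q$. ∎

**Lemma 19.** *Let $f\ge b$ be a convex loss with $d$ outputs. Suppose that at least $d+2$ points $u_i$, and pairwise disjoint sets $S_i\subseteq\mathcal Y$, satisfy $\sum_{y\notin S_i}(f_y(u_i)-b)\le\eta$ for each $i$. Then some point $u$ satisfies*
$$\sum_y(f_y(u)-b)\le2\eta .$$
*Moreover, $u$ is a convex combination of the $u_i$ in which any one prescribed index can be omitted.*

*Proof.* Radon's theorem gives disjoint index sets $I,I'$ and convex combinations
$$u=\sum_{i\in I}\alpha_iu_i=\sum_{i\in I'}\alpha_iu_i .$$
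Each label $y$ is absent from $\bigcup_{i\in I}S_i$ or from $\bigcup_{i\in I'}S_i$. Applying convexity to a side from which it is absent gives
$$f_y(u)-b\le\sum_{i\in I\cup I':\,y\notin S_i}\alpha_i(f_y(u_i)-b).$$
Sum over $y$. The last claim holds because no index belongs to both $I$ and $I'$. ∎

Put $\Gamma=\max_j\|\xi_j\|_1$. Since $\phi(\bar p)>0$, we can choose $\kappa>0$ with $2\Gamma\kappa(D+3)<\phi(\bar p)$. Let $f\ge b$ be a convex loss with Bayes risk $L=L^\kappa$.

Suppose that $p\in\mathcal O_j$ and $\|T^{\mathsf T}f(u)-a(p)\|_\infty\le\kappa$. Then (7), applied to $f(u)-b\mathbf 1$, and (8) give
$$\sum_{y\notin\mathcal Y_j}(f_y(u)-b)\le\eta:=\Gamma\big(\kappa(D+3)+|b|\big).\tag{9}$$
The number $\eta$ does not depend on $p$.

*Part 1.* Let $b=0$ and suppose that $d\le N-2$. Lemma 18 at $x_1,\dots,x_N$ gives $N$ points satisfying (9). Lemma 19 then gives $u$ with
$$\phi(\bar p)\le L(\bar p)\le\langle T\bar p,f(u)\rangle\le\sum_yf_y(u)\le2\eta<\phi(\bar p),$$
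a contradiction.

*Part 2.* Fix $z$ and suppose that $d\le N_z-1$. For each $j$ with $g_{jz}=0$, Lemma 18 gives $u_{j,\delta}$ such that
$$\|T^{\mathsf T}f(u_{j,\delta})-a(p_{j,\delta})\|_\infty\le\kappa\delta .\tag{10}$$
These points satisfy (9). By (8), the $z$th coordinate of $T^{\mathsf T}f(u_{j,\delta})$ tends to $\kappa(D-1)$ as $\delta\to0$.

Add one fixed point $u_0\in\mathcal U$ with $S_0=\emptyset$, and enlarge $\eta$ to accommodate it. We now have at least $d+2$ points. Lemma 19 gives $u_\delta$ in the convex hull of the $u_{j,\delta}$ with $f(u_\delta)\le b+2\eta$. By convexity,
$$\limsup_{\delta\to0}\,(T^{\mathsf T}f(u_\delta))_z\le\kappa(D-1).$$
Evaluate the risk of $u_\delta$ at $(1-t)e_z+t\bar p$, where $0<t<1$, and let $\delta\to0$. This gives
$$L((1-t)e_z+t\bar p)\le(1-t)\kappa(D-1)+t(b+2\eta).$$
By the definition of $L^\kappa$, the left-hand side is at least $\kappa(D-1)+\kappa\sqrt{t\phi(\bar p)}$. This is impossible for small $t$.

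*Part 3.* We may assume that $d$ is minimal among lower-bounded convex losses on a whole Euclidean space with Bayes risk $L$. Call $h$ a *recession direction* of $f_y$ if $f_y(u+th)\le f_y(u)$ for all $u$ and all $t\ge0$. These directions form a convex cone.

If $\|u_n\|\to\infty$, $u_n/\|u_n\|\to h$, and $f_y(u_n)$ is bounded, then $h$ is a recession direction of $f_y$. Indeed, with $\theta_n=t/\|u_n\|$, continuity and convexity give
$$f_y(u+th)=\lim_nf_y((1-\theta_n)u+\theta_nu_n)\le f_y(u).\tag{11}$$

The functions $f_y$ have no common recession direction $h\ne0$. Otherwise, $\hat f(u)=\lim_{t\to\infty}f(u+th)$ would be finite, convex, at least $b$, and constant along $h$. It would have Bayes risk $L$, because it is at most $f$ and its values are limits of values of $f$. This would contradict the minimality of $d$.

For each $j\in J_0$, choose $z$ with $g_{jz}=0$ and take the points in (10). By (8), $f(u_{j,\delta})$ is unbounded as $\delta\to0$. Since $f$ is continuous on $\mathbb R^d$, these points are unbounded too. By (9) and (11), there is a unit vector $h_j$ that is a recession direction of every $f_y$ with $y\notin\mathcal Y_j$.

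Call $\gamma\in\mathbb R^{J_0}$ a *relation* if $\sum_j\gamma_jh_j=0$. For a relation with positive and negative parts $\gamma^\pm$, put
$$h=\sum_j\gamma_j^+h_j=\sum_j\gamma_j^-h_j .$$
For each $y$, one of the two sums involves only recession directions of $f_y$. Hence $h=0$. Thus the positive part of a relation is a relation.

Let $I\subseteq J_0$ index a maximal independent subfamily of the $h_j$. For each $j\in J_0\setminus I$, there is a unique relation $\gamma^j$ supported on $I\cup\{j\}$ with $\gamma^j_j=1$. Uniqueness forces $\gamma^j=(\gamma^j)^+$. Its support meets $I$, because $h_j\ne0$.

Suppose that $\gamma^j_i>0$ and $\gamma^{j'}_i>0$ for some $i\in I$ and $j\ne j'$. The positive part of $\gamma^j-(\gamma^j_i/\gamma^{j'}_i)\gamma^{j'}$ is then a relation supported on $I\cup\{j\}$, with coefficient $1$ at $j$ and $0$ at $i$. This contradicts uniqueness. The supports therefore meet $I$ in disjoint nonempty sets, and
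$$N_0\le2|I|\le2d .$$

It remains to prove $d\ge c-1$. Since $T\bar p>0$ and $f\ge b$, every $f_y$ is bounded on each sublevel set of $\langle T\bar p,f\rangle$. By (11), these sets are bounded, so a minimizer $u$ exists. The subdifferential sum rule gives $s_z\in\partial(T^{\mathsf T}f)_z(u)$ with $\sum_z\bar p_zs_z=0$.

If $d\le c-2$, some nonzero $x\in\mathbf 1^\perp$ satisfies $\sum_zx_zs_z=0$. Then $u$ is also optimal at $\bar p+tx$ for all small $|t|$. This makes $L$ affine on a segment, contrary to strict concavity. ∎

## Appendix B Calculations for Candidate Sets

Put $P=\binom{c-1}{s-1}$, so that $cP=s\binom cs$. The vertices of $\{x\in[0,1]^{\mathcal Z}:\sum_zx_z=s\}$ are the vectors $\mathbf 1_y$. Hence every row of $T$ spans an extreme ray, and
$$\mathcal K=\{a:0\le a_z\le\langle\mathbf 1,a\rangle/s\text{ for all }z\}.$$
By Lemma 6, $\min_{p\in\mathcal Q_T}\langle p,a\rangle$ is the largest $b$ with $a-b\mathbf 1\in\mathcal K$. This proves (4).

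The identity $\operatorname{tr}(\tilde RT)=c$ reads $\sum_y\langle\tilde Re_y,\mathbf 1_y\rangle=s\binom cs$. So for every $R$ there is a label $y$ with
$$\langle\tilde Re_y,\mathbf 1_y\rangle\ge s.\tag{12}$$

**Example 8.** The supporting vectors of $L(p)=1-\|p\|^2$ are $a=(1+\|q\|^2)\mathbf 1-2q\ge0$. For $s\le c-2$,
$$\langle\mathbf 1,a\rangle-s\max_za_z\ge(c-s)(1+\|q\|^2)-2\ge0 .$$
Thus $b_T(L)\ge0$, with equality because $L(e_z)=0$.

Now take $y$ as in (12) and let $q\to\mathbf 1_y/s$. The limit of $(\tilde R^{\mathsf T}a)_y$ is at most $1+1/s-2$. Lemma 15(4) gives the stated bound.

**Example 11.** The column in (12) has coordinate sum one, so $\nu_R\ge s-1$.

A vector with coordinate sum one lies in $\mathcal Q_T$ exactly when any $s$ of its coordinates have nonnegative sum. Let $p\in\mathcal Q_T$ have $\operatorname{neg}(p)=\nu>0$. Its $s$ smallest coordinates include all the negative ones and at most $s-1$ positive ones. The largest of them is therefore at least $\nu/(s-1)$.

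The other $c-s$ coordinates are no smaller, and their sum is at most one. Hence $\nu\le(s-1)/(c-s)$. Equality holds at $(\mathbf 1-se_z)/(c-s)$.

**Example 14.** The function $L(p)=\min_y\langle p,\mathbf 1_y\rangle$ is concave and nonnegative on $\mathcal Q_T$, and it vanishes at $e_z$. So $b_T(L)=0$. Each $\mathbf 1_y$ is the unique supporting vector at some interior point.

Let $f\ge-\beta$, with $\beta\ge0$, be a convex loss with Bayes risk $L$ and at most $\binom ck-2$ outputs. Fix $\theta>0$. Lemma 18 and (7), with $\xi_y=P(\mathbf 1-\mathbf 1_y)$, give points $u_y$ such that
$$\sum_{y'\ne y}(f_{y'}(u_y)+\beta)\le Pk(\beta+\theta).$$
The distribution $T\bar p$ is uniform on $\mathcal Y$. The point $u$ from Lemma 19 therefore satisfies
$$\frac sc=L(\bar p)\le\binom cs^{-1}\sum_y(f_y(u)+\beta)\le\frac sc\cdot2k(\beta+\theta).$$
Letting $\theta\to0$ gives $\beta\ge1/(2k)$. ∎
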